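\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\de}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\newtheoremstyle{break}{}{}{\itshape}{}{\bfseries}{}{\newline}{}
\theoremstyle{break}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Discretion Despite Bias: Gaussian--Quadratic Delegation with Flexible Information Acquisition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study delegation to a biased agent who can acquire any information about the state, at a cost proportional to mutual information. Losses are quadratic, the bias is constant, and the state is Gaussian, of any dimension. If information were free, the principal would restrict every biased agent. For all sufficiently small positive costs, we show that imposing no restriction is optimal among all mechanisms, including stochastic ones, if and only if the bias does not exceed an explicit threshold. In one dimension we prove two more results. If the cost parameter is below the prior variance, then no capped delegation set is an optimal mechanism, however large the bias. If it is at most a quarter of the prior variance, then every nonzero constant bias makes the principal strictly worse off.
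\end{abstract}

\newpage
\section{Introduction}

Experts choose what to learn. A loan officer decides which of a borrower's accounts to check, and a policy analyst decides which scenarios to investigate. Each will concentrate on whatever distinguishes the options that he is allowed to choose. A limit on an expert's discretion therefore changes the kind of information that he gathers, as well as the amount.

The theory of delegation has mostly set this effect aside. When the agent already knows the state, the standard prescription is a cap against the direction of his bias. \citet{BallGao} let a biased agent choose the probability with which he learns the state. They find that the optimal delegation set excludes the agent's ex ante favorite decision, often by combining a gap with a cap, and that a small constant bias can help the principal. They leave open the case in which the agent can choose any information structure. The difficulty is that the entire distribution of the agent's beliefs then responds to the delegation set.

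We take up this problem in the standard model of flexible learning \citep{Sims}. The state is Gaussian and losses are quadratic. The agent (he) has a constant bias $b$. He can run any experiment, paying $\lambda$ per unit of mutual information. The principal (she) commits to a menu of decisions or of lotteries over decisions. There are no transfers.

Our main result is that a biased agent should often be left completely unrestricted. Consider one dimension, with prior variance $\sigma^2$. For all sufficiently small $\lambda>0$, Theorem~\ref{thm:main} says that full discretion is optimal if and only if
\begin{equation}\label{eq:intro}
 b^2\le 2\lambda-\frac{\lambda^2}{\sigma^2-\lambda}.
\end{equation}
In that case every cap, every gap, and every lottery that changes the outcome makes the principal strictly worse off. With free information, by contrast, full discretion is optimal only if $b=0$. The right side of \eqref{eq:intro} is initially increasing in $\lambda$, so an agent who finds learning harder can be trusted with a larger bias. The theorem covers every dimension and covariance matrix. It also gives explicit necessary and sufficient bounds that do not require $\lambda$ to be near zero and that differ by a term of order $\lambda^3$.

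The reason is that an inattentive agent underreacts. In very high states his decision is, on average, too low for the principal, despite his upward bias. Discouraging high decisions makes him attend to those states even less. Theorem~\ref{thm:cap} shows that this force survives at every level of bias: in one dimension, if $\lambda<\sigma^2$, then every capped delegation set is strictly worse than some menu of lotteries.

We then ask whom the principal should hire. Theorem~\ref{thm:ally} shows that, in one dimension with $\lambda\le\sigma^2/4$, she strictly prefers an unbiased agent to an agent with any nonzero constant bias, even though she can tailor the mechanism to the bias. She does gain from an agent who slightly exaggerates the state.

The proofs do not solve for the agent's response to each menu. We instead express the principal's loss as a weighted average of the agent's losses across states, plus a remainder. The weight is the virtual density from the informed-agent problem with one new term. The remainder is the deficit in the Gaussian logarithmic Sobolev inequality, so it is nonnegative. A stability estimate for that inequality yields the exact threshold.

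After a review of the literature, Section~\ref{sec:model} sets up the model and Section~\ref{sec:problems} derives the loss representation. Section~\ref{sec:optimal} contains the results on optimal delegation, together with bounds for non-Gaussian priors. Section~\ref{sec:agent} compares agents, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:proofs} collects the proofs.

\subsection{Related literature}

Delegation to an informed agent goes back to \citet{Holmstrom}. Conditions for interval delegation are given by \citet{AlonsoMatouschek} and \citet{AmadorBagwell}, and \citet{KovacMylovanov} allow lotteries. With independent, identically distributed normal states, \citet{Frankel} shows that a half-space is optimal. \citet{Kleiner} characterizes optimal mechanisms in any dimension. Much of this literature writes the principal's payoff as a linear functional of the agent's indirect utility; see also \citet{KrahmerKovac} and \citet[Lemma 2]{BallGao}. Our Lemma~\ref{lem:rep} extends that representation to an agent who chooses the distribution of his own type.

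The closest papers are \citet{Szalay}, where the agent is unbiased, and \citet{BallGao}, where he is biased. Their agent either learns the state or learns nothing, and a gap punishes him in the second event. Our model does not nest theirs. Both the technology and the prior differ, and Ball and Gao allow more general preferences.

Several papers study principals who face rationally inattentive agents. \citet{LindbeckWeibull} design pay for an investment manager, and \citet{LMW} design the information available to the agent. \citet{Ilinov} use our cost function with finitely many states and actions. They show that the principal gains from an agent with suitably misaligned beliefs or preferences, and they compare this instrument with restrictions on the choice set. The second part of Theorem~\ref{thm:ally} is in the spirit of their result; see also \citet{CheKartik}. To our knowledge, the optimality of full discretion for a biased, rationally inattentive agent is new.

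Our description of the agent's behavior (Lemma~\ref{lem:agent}) restates known optimality conditions \citep{Csiszar,MatejkaMcKay,CDL}; \citet{Engh} treats general choice sets. The analyticity argument in the proof of Theorem~\ref{thm:cap} comes from \citet{Rose} and \citet{Jung}. The functional inequalities that we use are due to \citet{Gross}, \citet{KLS}, \citet{Bobkov}, and \citet{FIL}.

\section{Model}\label{sec:model}

\subsection{Delegation setting}

A decision $a\in\R^d$ must be made. The state $\theta\in\R^d$ has distribution $N(0,\Sigma)$, with $\Sigma$ positive definite, and density $f$. When $d=1$ we write $\Sigma=\sigma^2$. The losses of the principal and the agent are, respectively,
\[
 \tfrac12|a-\theta|^2\qquad\text{and}\qquad \tfrac12|a-\theta-b|^2,
\]
where the bias $b\in\R^d$ is commonly known. Neither player observes the state.

The principal first commits to a \emph{menu} of lotteries over decisions. This is equivalent to committing to a map from the agent's messages to lotteries. Payoffs from a lottery depend only on its mean and its total variance, so we identify a menu with a nonempty Borel set of such pairs. A \emph{delegation set} is a menu of deterministic decisions. \emph{Full discretion} is the delegation set $\R^d$.

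\subsection{Information technology}

Having seen the menu, the agent privately chooses an experiment, observes its result, and picks a lottery. An experiment costs $\lambda>0$ times the mutual information between the state and the result. As usual, the result can be taken to be the chosen lottery itself. A \emph{strategy} is thus a joint distribution of the state and an element of the menu. The agent minimizes his expected loss plus the information cost. The principal does not bear this cost.

Except in Section~\ref{sec:priors}, we assume that $\lambda$ is below the smallest eigenvalue of $\Sigma$. This says that an unrestricted agent learns something in every direction. Let
\[
 \Omega=\lambda(\Sigma-\lambda I)^{-1},
\]
and let $\|\Omega\|$ denote its largest eigenvalue.

A \emph{mechanism} is a menu together with an optimal strategy for the agent. It is \emph{optimal} if no mechanism gives the principal a lower expected loss. It is \emph{uniquely optimal} if, in addition, every optimal mechanism induces the same joint distribution of states and decisions.

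\section{The players' optimization problems}\label{sec:problems}

Measuring $a$, $\theta$, and $b$ in units of $\sqrt\lambda$, and losses in units of $\lambda$, reduces the model to the case $\lambda=1$ and leaves $\Omega$ unchanged. We use this normalization in this section, in all lemmas, and in the proofs. The theorems and the proposition are stated for general $\lambda$.

\subsection{Agent's problem}

Label a lottery by $(y,v)$, where $y+b$ is its mean and $v\ge0$ is half its total variance. The agent's loss is $\frac12|y-\theta|^2+v$, and the principal's is $\frac12|y+b-\theta|^2+v$. So $v$ is a penalty that both players pay. With these labels, the agent's problem does not involve $b$.

Let $\phi$ be the standard normal density on $\R^d$. Given a finite nonzero measure $w$ on $\R^d$, define
\begin{equation}\label{eq:defs}
\begin{aligned}
 Z(\theta)&=\int\phi(\theta-y)\,w(\de y), & \e(\theta)&=\log\frac{f(\theta)}{Z(\theta)},\\
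 T(y)&=\log\int\phi(\theta-y)e^{\e(\theta)}\de\theta,\qquad & \nu(\de y)&=e^{T(y)}w(\de y).
\end{aligned}
\end{equation}
Then
\begin{equation}\label{eq:joint}
 \phi(\theta-y)\,e^{\e(\theta)}\de\theta\; w(\de y)
\end{equation}
is a probability distribution for $(\theta,y)$, with marginals $f$ and $\nu$. Expectations refer to this distribution. Call $w$ \emph{admissible} if $T(y)\ge0$ almost surely and $\E[|y|^2+T(y)]<\infty$. The first requirement says that $w\le\nu$.

\begin{lem}[Implementable outcomes]\label{lem:agent}
For every mechanism, there is an admissible $w$ such that $(\theta,y)$ has distribution \eqref{eq:joint} and $v=T(y)$ almost surely. Conversely, every admissible $w$ arises in this way from some mechanism. Full discretion corresponds to $w=\nu^\circ:=N(0,\Sigma-I)$, which is the only measure for which $\e\equiv0$.
\end{lem}

The quantity $\e(\theta)$ is the agent's shortfall in state $\theta$ relative to full discretion, counting information costs. For an informed agent the shortfall would be nonnegative in every state. Here it can be negative, because a restriction makes him shift attention between states.

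Under full discretion, the agent's posterior given $y$ is $N(y,I)$. The principal's loss is therefore
\[
 L^\circ=\tfrac12(d+|b|^2).
\]

\subsection{Principal's problem}

By Lemma~\ref{lem:agent}, the principal chooses an admissible $w$ to minimize
\[
 L(w)=\E\bigl[\tfrac12|y+b-\theta|^2+T(y)\bigr].
\]
The agent's posterior given $y$ has density $\pi_y(\theta)=\phi(\theta-y)e^{\e(\theta)-T(y)}$. Its Kullback--Leibler divergence from $N(y,I)$ is
\[
 K(y)=\E[\e\mid y]-T(y).
\]
The logarithmic Sobolev inequality \citep{Gross} states that if a probability measure $\pi$ has smooth positive density $h$ with respect to $N(y,I)$, then $\int\log h\de\pi\le\frac12\int|\nabla\log h|^2\de\pi$. Hence the \emph{deficit}
\[
 \delta(y)=\tfrac12\E\bigl[|\nabla\e|^2\mid y\bigr]-K(y)
\]
is nonnegative. Write $\bar\delta=\E\delta(y)$.

\begin{lem}[Loss representation]\label{lem:rep}
For every admissible $w$,
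\begin{equation}\label{eq:rep}
 L(w)=L^\circ+\int\e\,\bigl[f+b\cdot\nabla f+\tfrac12\Delta f\bigr]\de\theta+\bar\delta .
\end{equation}
\end{lem}

Here $\Delta$ is the Laplacian. The weight $f+b\cdot\nabla f$ is the virtual density of the informed-agent problem. Flexible learning adds the term $\frac12\Delta f$ and the nonnegative remainder $\bar\delta$.

\section{Optimal delegation}\label{sec:optimal}

\subsection{Informed-agent benchmark}

Suppose that the agent observes the state for free and that $b\ne0$. Let $u=\theta\cdot b/|b|$. Restricting him to the half-space $a\cdot b/|b|\le t+|b|$ lowers the principal's loss by
\[
 \E\bigl[|b|(u-t)_+-\tfrac12(u-t)_+^2\bigr].
\]
Since $u$ is Gaussian, this is positive for large $t$. So an informed agent should never have full discretion, however small his bias.

\subsection{Optimality of full discretion}

With costly information, the relevant condition is
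\begin{equation}\label{eq:threshold}
 |b|^2/\lambda+\tr\Omega\le2 .
\end{equation}
For $d=1$ this is \eqref{eq:intro}.

\begin{thm}[Full discretion]\label{thm:main}
Fix any dimension $d$ and covariance matrix $\Sigma$.
\begin{enumerate}
\item If \eqref{eq:threshold} fails, then full discretion is not optimal.
\item If $|b|^2/\lambda+\tr\Omega+\tr\Omega^2+2\|\Omega\|^2\le2$, then full discretion is uniquely optimal.
\item There exists $\bar\lambda=\bar\lambda(\Sigma)>0$ such that, for every $\lambda\in(0,\bar\lambda)$ and every $b$, full discretion is optimal if and only if \eqref{eq:threshold} holds. When it is optimal, it is uniquely optimal.
\end{enumerate}
\end{thm}

The first two parts are already close at moderate costs. If $d=1$ and $\lambda=\sigma^2/10$, then full discretion is optimal for $|b|\le0.430\,\sigma$ and is not optimal for $|b|\ge0.435\,\sigma$. Full discretion is itself a delegation set, so the sufficient conditions also apply to a principal who cannot randomize. The improvement in part 1 uses lotteries.

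To interpret the threshold, return to $\lambda=1$. Starting from full discretion, attach a small, smooth penalty to the options near $y$. The proof of part 1 shows that the principal's loss rises at the rate
\[
 \nu^\circ(y)+b\cdot\nabla\nu^\circ(y)+\tfrac12\Delta\nu^\circ(y)=\chi(y)\nu^\circ(y),
\]
where
\begin{equation}\label{eq:chi}
 \chi(y)=\alpha+\tfrac12|\Omega y-b|^2,\qquad \alpha=1-\tfrac12|b|^2-\tfrac12\tr\Omega .
\end{equation}
The term $\nu^\circ$ is the direct cost of the penalty. The gradient term reflects the correction of the agent's bias, and the Laplacian term reflects the change in his attention. Relative to $\nu^\circ$, the bias term is linear in $y$. Without the attention term it would eventually outweigh the direct cost, which is why an informed agent is capped. But the attention term is quadratic in $y$, and it dominates in the tails. Condition \eqref{eq:threshold} says that $\alpha\ge0$, so that the sum is nowhere negative. When the condition fails, the sum is negative only on a bounded ellipsoid.

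This calculation is local, and a cap or a gap is not a small penalty. The global argument rests on the next bound. Let
\[
 \psi(t)=t-1+e^{-t},
\]
which is positive except at $t=0$.

\begin{lem}[Global bound]\label{lem:bound}
If $\alpha\ge0$, then for every admissible $w$,
\[
 2\bigl(L(w)-L^\circ\bigr)\ge 2(1-\|\Omega\|^2)\,\bar\delta+\E\Bigl[\bigl(|\Omega\theta-b|^2+2\alpha-\tr\Omega^2-2\|\Omega\|^2\bigr)\psi(\e)\Bigr].
\]
\end{lem}

The proof uses $\chi$ as a multiplier on the constraint $w\le\nu$. Part 2 of the theorem follows directly. Between the bounds in parts 1 and 2, the coefficient on $\psi(\e)$ is negative near the point $\Omega^{-1}b$. A profitable mechanism would have to concentrate $\psi(\e)$ near that point while keeping the deficit small. But a small deficit forces $\e$ to be nearly affine, and an affine function cannot be concentrated. The next lemma makes this precise and gives part 3.

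\begin{lem}[No concentration]\label{lem:conc}
Consider priors $N(0,\Sigma_n)$ with $\Sigma_n^{-1}\to0$, points $z_n$ with $\Sigma_n^{-1}z_n$ bounded, and a constant $A>0$. There is no sequence of admissible measures $w_n$, with $\e_n\not\equiv0$, such that
\[
 \E\bigl[|\theta-z_n|^2\psi(\e_n)\bigr]\le A\,\E\psi(\e_n)\quad\text{for all $n$},\qquad\text{and}\qquad \frac{\bar\delta_n}{\E\psi(\e_n)}\to0 .
\]
\end{lem}

Some restriction on $\lambda$ is needed in part 3. Take $d=1$, $\lambda=1$, $b=0$, and $\sigma^2=3/2$, so that \eqref{eq:threshold} holds with equality. Facing the delegation set $\{-1,1\}$, the agent chooses a decision with conditional mean $\tanh\theta$. The principal's loss is
\[
 \tfrac54-\E[\theta\tanh\theta]=\tfrac54-\tfrac32\E[\cosh^{-2}\theta]<\tfrac54-\tfrac32\E e^{-\theta^2}=\tfrac12=L^\circ .
\]
So when information is expensive, removing moderate options can pay, as in \citet{Szalay}.

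\subsection{Caps}

Above the threshold, the principal should intervene. One might expect a cap to become optimal once the bias is large enough. It does not.

\begin{thm}[No caps]\label{thm:cap}
Let $d=1$ and $\lambda<\sigma^2$. For every bias $b$, every mechanism whose menu is a delegation set bounded above, or bounded below, is strictly worse for the principal than some mechanism that uses lotteries.
\end{thm}

The improvement adds a lottery whose mean lies far beyond the cap, and it adds slight noise to the existing options. The agent uses the new option rarely. At the margin, his gain from using it just covers the information needed to identify when to do so. The principal shares the gain but does not pay for the information. That cost is quadratic in the distance between the new option and the cap, while the players' disagreement about the option is only linear.

\subsection{Other priors}\label{sec:priors}

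The exact threshold uses normality, but Lemmas~\ref{lem:agent} and \ref{lem:rep} do not, apart from the description of full discretion. Call a density $f$ on $\R^d$ \emph{regular} if it is positive and twice continuously differentiable, $|\log f|+|\nabla\log f|^2\le C(1+|\theta|^2)$ for some $C$, and $(1+|\theta|^2)(f+|\nabla f|+|\Delta f|)$ is integrable.

\begin{prop}[Bounds for regular priors]\label{prop:priors}
Let $f$ be regular and $\lambda>0$. Put $g=f+b\cdot\nabla f+\frac\lambda2\Delta f$ and $J=\E|\nabla\log f|^2$.
\begin{enumerate}
\item The principal's loss under full discretion is at most $\frac12(d\lambda+|b|^2)$.
\item If $g\ge0$, then her loss under every mechanism is at least $\frac12(d\lambda+|b|^2)-\lambda\KL(g\,\|\,f)$.
\item For every $b$, her loss under every mechanism is at least $\frac12d\lambda-\frac18\lambda^2J$.
\end{enumerate}
\end{prop}

If $\Delta\log f\ge-\kappa$, then completing the square shows that $g\ge0$ whenever $|b|^2\le2\lambda-\kappa\lambda^2$. In this range, full discretion is within $\lambda\KL(g\,\|\,f)$ of optimal. Parts 1 and 3 show that a constant bias can never benefit the principal by more than $\lambda^2J/8$.

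\section{Principal's preferences over the agent}\label{sec:agent}

Return to the Gaussian prior, and let the principal choose the agent before choosing the mechanism. Write $\Lambda(b)$ for the infimum of her loss, over all mechanisms, when the agent has bias $b$.

\begin{thm}[Which biases help]\label{thm:ally}
Let $d=1$ and $\lambda\le\sigma^2/4$.
\begin{enumerate}
\item We have $\Lambda(b)>\Lambda(0)=\lambda/2$ for every $b\ne0$.
\item Suppose instead that the agent's loss is $\frac12(a-(1+\gamma)\theta)^2$, where $\gamma>0$ and $\gamma(1+\gamma)<2\lambda/\sigma^2$. Then the principal's loss under full discretion is strictly below $\Lambda(0)$.
\end{enumerate}
\end{thm}

Both conclusions continue to hold if the principal is limited to delegation sets, because full discretion attains $\Lambda(0)$.

A constant bias shifts the agent's decisions without changing the set of learning strategies that the principal can induce. It is therefore valuable only if some mechanism lowers the variance of an unbiased agent's error at the price of a nonzero mean error, which the bias can cancel. In \citet{BallGao}, a gap has this property, since an agent whose experiment fails always goes to the same side of it. Here, Theorem~\ref{thm:main} rules out such a mechanism when the mean error is moderate. A separate argument shows that a large mean error requires either a high error variance or large penalties.

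Proportional bias works differently. It raises the agent's stake in learning the state, and it offsets his underreaction. The resulting gain is of first order in $\gamma$.

\section{Conclusion}\label{sec:conclusion}

An agent who chooses what to learn responds to a restriction by attending less to the states in which it binds. In the Gaussian--quadratic model with sufficiently cheap Shannon information, this response makes every restriction unprofitable up to an exact bias threshold. In one dimension it also keeps caps from being optimal mechanisms, and it leaves no benefit from constant bias.

We have not characterized the optimal mechanism above the threshold. For a principal who cannot randomize, full discretion may remain optimal beyond \eqref{eq:threshold}, and we do not know the exact cutoff. The constant $\bar\lambda$ in Theorem~\ref{thm:main} comes from a compactness argument and is not explicit. Finally, it remains open whether a constant bias can help when $\lambda>\sigma^2/4$.

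\appendix
\newpage
\section{Proofs}\label{sec:proofs}

Throughout, $\lambda=1$ and $s=\nabla\log f$. For any finite nonzero $w$, the function $\log Z+\frac12|\theta|^2$ is the logarithm of a Laplace transform, so it is smooth and convex. Also $ce^{-|\theta|^2}\le Z\le C$ for some positive constants. A convex function with quadratic growth has a gradient with linear growth. Hence $\e$ grows at most quadratically and $\nabla\e$ at most linearly. These bounds and $\E|y|^2<\infty$ justify the integrations by parts below, for Gaussian and for regular priors.

\subsection{Proof of Lemma~\ref{lem:agent}}

Fix a menu. For a probability measure $\rho$ on it, let
\[
 Z_\rho(\theta)=\int\phi(\theta-y)e^{-v}\de\rho,\qquad G_\rho(\cdot\mid\theta)=\frac{\phi(\theta-y)e^{-v}}{Z_\rho(\theta)}\,\rho .
\]
For any strategy, with conditional distributions $p(\cdot\mid\theta)$,
\begin{multline*}
 \E\bigl[\tfrac12|y-\theta|^2+v\bigr]+\E\KL\bigl(p(\cdot\mid\theta)\,\|\,\rho\bigr)\\
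 =-\E\log Z_\rho+\E\KL\bigl(p(\cdot\mid\theta)\,\|\,G_\rho(\cdot\mid\theta)\bigr)-\tfrac d2\log2\pi .
\end{multline*}
The left side is at least the agent's total cost, with equality when $\rho$ is the marginal of $p$. So a strategy $p$ with marginal $\rho$ is optimal if and only if $p=G_\rho$ and $\rho$ maximizes $\E\log Z_\rho$.

Given an optimal strategy, let $w$ be the $y$-marginal of $e^{-v}\rho$. Then $Z=Z_\rho$, and $(\theta,y)$ has distribution \eqref{eq:joint}. The marginal of $G_\rho$ is $e^{T(y)-v}\rho$. It must equal $\rho$, so $T(y)=v\ge0$ almost surely. The agent's cost is finite, since a constant strategy has finite cost. Hence $w$ is admissible.

Conversely, given an admissible $w$, offer the menu $\{(y,T(y)):0\le T(y)<\infty\}$, and let $\rho$ be the distribution of $(y,T(y))$ under $\nu$. Then $Z_\rho=Z$, and $G_\rho$ has marginal $\rho$. For any other $\rho'$ on the menu,
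\[
 \E\log(Z_{\rho'}/Z)\le\E[Z_{\rho'}/Z]-1=\int e^{T(y)-v}\de\rho'-1=0 .
\]
So $G_\rho$ is optimal.

Under full discretion, $Z_\rho$ is a probability density, so $\E\log Z_\rho\le\E\log f$, with equality if and only if $Z_\rho=f$. For the Gaussian prior, Fourier transforms show that $Z=f$ if and only if $w=\nu^\circ$. \qed

\subsection{Proof of Lemma~\ref{lem:rep}}

Given $\theta$, the distribution of $y$ is $\phi(\theta-y)w(\de y)/Z(\theta)$. Differentiating $Z$ gives Tweedie's formulas,
\begin{equation}\label{eq:tweedie}
 \E[y-\theta\mid\theta]=\frac{\nabla Z}{Z}=s-\nabla\e,\qquad \E[(y-\theta)(y-\theta)^\top\mid\theta]=I+\frac{\nabla^2Z}{Z}.
\end{equation}
For a symmetric matrix $Q$, integration by parts gives
\begin{equation}\label{eq:second}
\begin{aligned}
 \E|Q(y-\theta)|^2&=\tr Q^2+\int e^{\e}\operatorname{div}(Q^2\nabla Z)\de\theta\\
 &=\tr Q^2+\E|Q\nabla\e|^2-\E[Q^2s\cdot\nabla\e].
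\end{aligned}
\end{equation}
Take $Q=I$ and use $\E s=0$ to get
\begin{equation}\label{eq:loss}
 L(w)=L^\circ+\tfrac12\E|\nabla\e|^2-\E\bigl[(b+\tfrac12s)\cdot\nabla\e\bigr]+\E T .
\end{equation}
By the definitions of $K$ and $\delta$, we have $\frac12\E|\nabla\e|^2+\E T=\E\e+\bar\delta$. Another integration by parts gives
\[
 -\E\bigl[(b+\tfrac12s)\cdot\nabla\e\bigr]=\int\e\,\bigl(b\cdot\nabla f+\tfrac12\Delta f\bigr)\de\theta .
\]
Substituting these into \eqref{eq:loss} yields \eqref{eq:rep}. \qed

\subsection{Proof of Lemma~\ref{lem:bound}}

Let $q=(f+b\cdot\nabla f+\frac12\Delta f)/f$ and $P=I-\Sigma^{-1}$. We have $s=-\Sigma^{-1}\theta$, $\Omega P=\Sigma^{-1}$, and $\Omega^2P=\Omega-\Sigma^{-1}$. Therefore
\begin{equation}\label{eq:q}
 2(q-\alpha)=|\Sigma^{-1}\theta-b|^2+\tr(\Omega^2P).
\end{equation}

Next, $\E e^{-\e}=w(\R^d)=\E e^{-T}\le1$ and $\E\e=\E K+\E T$. It follows that
\begin{equation}\label{eq:chain}
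 \E\e\ \ge\ \E\psi(\e)\ =\ \E K+\E\psi(T)\ \ge\ \E K .
\end{equation}

We now integrate $|\Omega y-b|^2$ against $\nu$ and against $w$. Put $x=\Omega\theta-b$, so that $\Omega y-b=x+\Omega(y-\theta)$. By \eqref{eq:tweedie}, \eqref{eq:second}, and $\E[\Omega x\cdot s]=-\tr\Omega^2$,
\[
 \int|\Omega y-b|^2\de\nu=\E|x|^2-\tr\Omega^2+\E|\Omega\nabla\e|^2-\E\bigl[(2\Omega x+\Omega^2s)\cdot\nabla\e\bigr].
\]
Integrating by parts,
\[
 -\E\bigl[(2\Omega x+\Omega^2s)\cdot\nabla\e\bigr]=\E\Bigl[\bigl(2\tr\Omega^2-\tr(\Omega^2\Sigma^{-1})+2x\cdot\Omega s+|\Omega s|^2\bigr)\e\Bigr].
\]
Since $Z=fe^{-\e}$ is the convolution of $w$ with $\phi$,
\[
 \int|\Omega y-b|^2\de w=\E\bigl[(|x|^2-\tr\Omega^2)e^{-\e}\bigr].
\]
Subtract, and write $1-e^{-\e}=\e-\psi(\e)$. The total coefficient on $\e$ is $|x+\Omega s|^2+\tr(\Omega^2P)$. As $x+\Omega s=\Sigma^{-1}\theta-b$, this equals $2(q-\alpha)$ by \eqref{eq:q}. Because $w\le\nu$, we obtain
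\begin{align*}
 0&\le\int|\Omega y-b|^2\de(\nu-w)\\
 &=2\E[(q-\alpha)\e]+\E|\Omega\nabla\e|^2-\E\bigl[(|x|^2-\tr\Omega^2)\psi(\e)\bigr].
\end{align*}
Lemma~\ref{lem:rep} says that $L(w)-L^\circ=\E[q\e]+\bar\delta$. Hence
\[
 2\bigl(L(w)-L^\circ\bigr)\ge2\bar\delta+2\alpha\E\e-\E|\Omega\nabla\e|^2+\E\bigl[(|x|^2-\tr\Omega^2)\psi(\e)\bigr].
\]
By \eqref{eq:chain}, we have $\alpha\E\e\ge\alpha\E\psi(\e)$ and
\[
 \E|\Omega\nabla\e|^2\le2\|\Omega\|^2(\bar\delta+\E K)\le2\|\Omega\|^2\bigl(\bar\delta+\E\psi(\e)\bigr).
\]
The lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:conc}}

Say that a probability measure $\pi$ has \emph{Poincar\'e constant} at most $C_P$ if $\Var_\pi h\le C_P\int|\nabla h|^2\de\pi$ for all smooth $h$. We use two published results.
\begin{enumerate}[label=(R\arabic*)]
\item A log-concave probability measure $\pi$ on $\R^d$ has Poincar\'e constant at most a universal multiple of $\tr\Cov(\pi)$ \citep{KLS,Bobkov}.
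\item Let $\pi$ have smooth positive density $h$ with respect to $N(0,I)$, mean $m$, and Poincar\'e constant at most $C_P$, and let $\int|\nabla\log h|^2\de\pi<\infty$. Then
\[
 \tfrac12\int|\nabla\log h|^2\de\pi-\int\log h\de\pi\ \ge\ c\int|\nabla\log h-m|^2\de\pi,
\]
where $c>0$ depends only on $C_P$ \citep[Corollary 2]{FIL}.
\end{enumerate}

Suppose that a sequence as in the lemma exists. Translate $\theta$ and $y$ so that $z_n$ is the origin, and divide $f_n$, $Z_n$, $w_n$, and $\nu_n$ by the prior density at $z_n$. The division does not affect $\e_n$, $T_n$, or the posteriors. Now
\[
 f_n(\theta)=\exp\bigl(-\theta\cdot\Sigma_n^{-1}z_n-\tfrac12\theta\cdot\Sigma_n^{-1}\theta\bigr).
\]
Along a subsequence, $f_n$ converges locally uniformly to $f_\infty(\theta)=e^{-k\cdot\theta}$ for some $k$.

We drop the index $n$ and pass to further subsequences without comment. Constants do not depend on $n$, and $B_r$ is the ball of radius $r$ about the origin. Let $S=\int f\psi(\e)\de\theta\in(0,\infty)$. The hypotheses and \eqref{eq:chain} give
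\begin{equation}\label{eq:tight}
 \int_{|\theta|>r}f\psi(\e)\de\theta\le\frac{AS}{r^2},\qquad \int K\de\nu\le S,\qquad \int\delta\de\nu=o(S).
\end{equation}

\paragraph{Preliminary bounds} We have $e^{-t}\le2\psi(t)+2$ for all $t$, so $\int_{B_r}Z\le C_r(1+S)$. The function $Ze^{|\theta|^2/2}$ is convex, so it is at most its average over a unit ball about any point. Hence $Z\le C_r(1+S)$ on $B_r$, after enlarging $C_r$. This gives a lower bound on $\e$.

The function $u=\e-\frac12|\theta|^2=\log f-(\log Z+\frac12|\theta|^2)$ is concave. Since $\e\le1+\psi(\e)$, we have $\int_{B_r}\e_+\le C_r(1+S)$. Averaging the inequality $u(\theta)\le2u(\frac{\theta+\theta'}2)-u(\theta')$ over $\theta'\in B_1$ turns this into a pointwise upper bound. Thus
\begin{equation}\label{eq:apriori}
 -C_r-\log(1+S)\le\e\le C_r(1+S)\quad\text{on }B_r .
\end{equation}

Finally, the ratio of the $N(y,I)$-probabilities of $B_r$ and $B_{r+1}$ tends to zero as $|y|\to\infty$. Together with the bound on $\int_{B_{r+1}}Z$, this shows that for each $r$ and $\eta>0$ there is an $R$, independent of $n$, with
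\begin{equation}\label{eq:far}
 \int_{B_r}Z\de\theta\le w(B_R)+\eta(1+S).
\end{equation}

\paragraph{Step 1: $S$ is bounded} Suppose that $S\to\infty$. Fix $R$. We have $w(B_R)\le\nu(B_R)$, and $\nu(B_R)$ is the mass that \eqref{eq:joint} gives to the event $y\in B_R$. For $M>R$, split this event into three parts.
\begin{itemize}
\item The part with $|\theta|\le M$ has mass at most $\int_{B_M}f\le C_M$.
\item The part with $|\theta|>M$ and $\e\ge2$ has mass at most $AS/M^2$, by \eqref{eq:tight}, because $\psi(\e)\ge1$ there.
\item The remainder has mass at most $e^2w(B_R)\int_{|z|>M-R}\phi(z)\de z$. This is at most $w(B_R)/2$ for large $M$.
\end{itemize}
So $w(B_R)\le2C_M+2AS/M^2$ for all large $M$, and therefore $w(B_R)=o(S)$. By \eqref{eq:far}, $\int_{B_r}Z=o(S)$ for every $r$.

By \eqref{eq:apriori}, the concave functions $u/S$ are locally uniformly bounded. A subsequence converges locally uniformly, and \eqref{eq:apriori} shows that the limit is nonnegative. A nonnegative concave function on $\R^d$ is a constant, say $c$. Since $f\psi(\e)=f\e-f+Z$,
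\[
 \frac1S\int_{B_r}f\psi(\e)\de\theta\to c\int_{B_r}f_\infty\de\theta .
\]
By \eqref{eq:tight}, this limit lies in $[1-A/r^2,1]$ for every $r$. That is impossible, because $\int f_\infty=\infty$.

\paragraph{Step 2: $\e$ is nearly affine} Since $S$ is bounded, \eqref{eq:apriori} shows that $\e$ is uniformly bounded on each ball. So $\int_{B_1}Z$ is bounded away from zero. By \eqref{eq:far}, there are $R$ and $c>0$ with $\nu(B_R)\ge w(B_R)\ge c$. By \eqref{eq:tight} and Markov's inequality, we can choose $y=y_n\in B_R$ with $T(y)<\infty$ and
\[
 K(y)\le C,\qquad\delta(y)=o(S).
\]

The posterior $\pi_y$ is log-concave, because $u$ is concave. Its second moment is bounded, by the entropy inequality
\[
 \tfrac14\int|\theta-y|^2\de\pi_y\le K(y)+\log\int e^{|z|^2/4}\phi(z)\de z .
\]
Thus $\pi_y$ gives probability at least $1/2$ to a fixed ball. Its logarithm has uniformly bounded oscillation on each ball, so $\pi_y\ge c_r>0$ on $B_r$. Apply (R1) and (R2), translated by $y$. There are vectors $m_n$ such that
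\[
 \int_{B_r}|\nabla\e-m_n|^2\de\theta\le C_r\,\delta(y)=o(S)\quad\text{for every }r.
\]
By the Poincar\'e inequality on a ball, the $L^2(B_r)$-distance from $\e/\sqrt S$ to the affine functions tends to zero.

\paragraph{Step 3: contradiction} On each ball, $\psi(\e)$ lies between two fixed positive multiples of $\e^2$. So $\e/\sqrt S$ is bounded in $L^2(B_r)$. By Step 2 and a diagonal argument, it converges in every $L^2(B_r)$ to an affine function $\ell$. By \eqref{eq:tight}, $\int_{B_r}f\psi(\e)\ge S/2$ when $r^2=2A$, so $\ell\not\equiv0$.

We have $\psi(t)\ge c\min(t^2,1)$ for all $t$, and $S$ is bounded. Hence $\psi(\e)/S\ge c'\min(\e^2/S,1)$. Multiplying by $f$, integrating, and taking limits gives
\[
 \int f_\infty\min(\ell^2,1)\de\theta\le1/c' .
\]
But $f_\infty\ge1$ on a half-space and $\ell$ is a nonzero affine function, so this integral is infinite. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

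\paragraph{Part 1} Suppose that $\alpha<0$. Let $\E^\circ$ denote expectation under full discretion. There, $\theta$ given $y$ is $N(y,I)$, and $y$ given $\theta$ is $N(P\theta,P)$, with $P=I-\Sigma^{-1}$. By \eqref{eq:chi} and \eqref{eq:q}, we have $q(\theta)=\E^\circ[\chi(y)\mid\theta]$.

Let $\mathcal S$ be the class of real Schwartz functions whose Fourier transforms have compact support. It contains nonzero nonnegative functions, such as squares, and it is closed under translation and dilation. Since $\chi(\Omega^{-1}b)=\alpha<0$, we can choose a nonnegative $\Psi\in\mathcal S$, concentrated near $\Omega^{-1}b$, with $\E^\circ[\chi(y)\Psi(y)]<0$.

Convolution with a Gaussian is a bijection of $\mathcal S$, and so is an invertible linear change of variables. Hence there are $u,h\in\mathcal S$ with
\[
 \E^\circ[u(\theta)\mid y]=\Psi(y),\qquad\E^\circ[h(y)\mid\theta]=u(\theta).
\]
For small $t>0$, the measure $w_t=(1-th)\nu^\circ$ is positive, and $Z_t=(1-tu)f$. Then
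\[
 e^{T_t(y)}=\E^\circ\bigl[(1-tu)^{-1}\mid y\bigr]\ge1+t\Psi(y)\ge1,
\]
and $T_t$ is bounded. So $w_t$ is admissible. Uniformly in $\theta$, we have $\e_t=tu+O(t^2)$ and $\nabla\e_t=O(t)$. In particular, $0\le\bar\delta_t\le\frac12\E|\nabla\e_t|^2=O(t^2)$. By Lemma~\ref{lem:rep},
\[
 L(w_t)-L^\circ=t\,\E^\circ[qu]+O(t^2)=t\,\E^\circ[\chi\Psi]+O(t^2),
\]
which is negative for small $t$.

\paragraph{Part 2} The hypothesis says that $2\alpha\ge\tr\Omega^2+2\|\Omega\|^2$. As $\alpha<1$, it implies $\|\Omega\|<1$. By Lemma~\ref{lem:bound},
\[
 2\bigl(L(w)-L^\circ\bigr)\ge\E\bigl[|\Omega\theta-b|^2\psi(\e)\bigr].
\]
The right side is positive unless $\e\equiv0$. In that case $w=\nu^\circ$ and $T\equiv0$, which is the outcome of full discretion.

\paragraph{Part 3} Necessity is part 1. Suppose that no $\bar\lambda$ makes \eqref{eq:threshold} sufficient for unique optimality. Then there are costs $\lambda_n\to0$ and, after normalization, biases $b_n$ with $\alpha_n\ge0$ and admissible measures $w_n$ with $\e_n\not\equiv0$ and $L(w_n)\le L_n^\circ$.

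The normalized covariance is $\Sigma_n=\Sigma/\lambda_n$, and $\Omega_n/\lambda_n\to\Sigma^{-1}$. Let $z_n=\Omega_n^{-1}b_n$. Since $|b_n|^2\le2$, the vectors $\Sigma_n^{-1}z_n=(I-\Sigma_n^{-1})b_n$ are bounded. Lemma~\ref{lem:bound} gives
\[
 2(1-\|\Omega_n\|^2)\,\bar\delta_n+\E\bigl[|\Omega_n(\theta-z_n)|^2\psi(\e_n)\bigr]\le(d+2)\|\Omega_n\|^2\,\E\psi(\e_n).
\]
For large $n$, both terms on the left are nonnegative, and all eigenvalues of $\Omega_n$ lie between two fixed positive multiples of $\lambda_n$. Hence $\bar\delta_n/\E\psi(\e_n)=O(\lambda_n^2)$, and $\E[|\theta-z_n|^2\psi(\e_n)]\le A\E\psi(\e_n)$ for some constant $A$. This contradicts Lemma~\ref{lem:conc}. \qed

\subsection{Proof of Theorem~\ref{thm:cap}}

The sign of $b$ is arbitrary, so by symmetry it suffices to treat a delegation set that is bounded above. We have $\sigma^2>1$. Since $v=0$, we have $w=\nu$ and $T=0$ almost surely. Let $y_0$ be the largest point in the support of $\nu$.

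\paragraph{The top point is an atom} Since $Z(\theta)\ge c\exp(-\theta^2/2-C|\theta|)$, the integral defining $e^{T(y)}$ converges locally uniformly for complex $y$. So $T$ is finite and real analytic, and it vanishes on the support of $\nu$. For $\theta\ge y_0$ we have $Z(\theta)\le\phi(\theta-y_0)$. As $\sigma^2>1$, it follows that $\e(\theta)\to\infty$ as $\theta\to\infty$, and hence $T(y)\to\infty$ as $y\to\infty$. So the zeros of $T$ are isolated, and $m=\nu(\{y_0\})>0$.

\paragraph{Adding an option} Take $z>0$ large enough that $\bar y=y_0+z$ satisfies $T(\bar y)>0$. Let $R(\theta)=\phi(\theta-\bar y)/Z(\theta)$ and $H=\E R=e^{T(\bar y)}$. For $t>0$, let $w_t$ be obtained from $\nu$ by adding an atom of mass $t$ at $\bar y$ and then dividing by $1+tH/m$. Then
\[
 e^{T_t(y)}=(1+tH/m)\,e^{T(y)}\int\frac{\pi_y(\theta)}{1+tR(\theta)}\de\theta .
\]
The function $R$ is increasing, and $\pi_y$ increases with $y$ in the likelihood-ratio order. Also $f\ge m\pi_{y_0}$. So for $y\le y_0$,
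\[
 \int R\,\pi_y\de\theta\le\int R\,\pi_{y_0}\de\theta\le H/m .
\]
By Jensen's inequality, $T_t\ge0$ on the support of $\nu$. Clearly $T_t\le tH/m$ there. Moreover, $T_t(\bar y)\to T(\bar y)>0$ as $t\downarrow0$. So $w_t$ is admissible for small $t$.

\paragraph{The change in loss} Under $w_t$, in state $\theta$, the agent chooses $\bar y$ with probability $tR/(1+tR)$. Otherwise he draws $y$ as before. The principal's original loss in state $\theta$ is at least $\frac12(\theta-y_0-b)_+^2$. Since $fR=H\pi_{\bar y}$, dominated convergence gives
\begin{multline}\label{eq:capderiv}
 \limsup_{t\downarrow0}\frac{L(w_t)-L(\nu)}{tH}\\
 \le\frac12\int\bigl[(\bar y+b-\theta)^2-(\theta-y_0-b)_+^2\bigr]\pi_{\bar y}(\theta)\de\theta+T(\bar y)+\frac1m .
\end{multline}

Let $j(\theta)=\phi(\theta-y_0)/Z(\theta)$. This function is positive, nondecreasing, and at most $1/m$. Completing the square,
\[
 f(\theta)R(\theta)=\exp\bigl(\tfrac12(\sigma^2-1)z^2-zy_0\bigr)\,j(\theta)\,f(\theta-\sigma^2z).
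\]
The integral of $j(\theta)f(\theta-\sigma^2z)$ lies in $[j(0)/2,1/m]$. So, as $z\to\infty$, we have $T(\bar y)=\frac12(\sigma^2-1)z^2+O(z)$, and $\theta-\sigma^2z$ has bounded second moment under $\pi_{\bar y}$. The right side of \eqref{eq:capderiv} therefore equals
\[
 \tfrac12\bigl[(\sigma^2-1)^2-\sigma^4+(\sigma^2-1)\bigr]z^2+O(z)=-\tfrac12\sigma^2z^2+O(z).
\]
Choose $z$ large and then $t$ small. \qed

\subsection{Proof of Proposition~\ref{prop:priors}}

\paragraph{Part 1} The map $\rho\mapsto\E\log Z_\rho$ is upper semicontinuous on the vaguely compact set of subprobability measures on $\R^d$, by Fatou's lemma. So it has a maximizer, which must have mass one. At any maximizer $\nu$, shifting weight toward a point $y$ shows that $e^{T(y)}\le1$. As $\int e^T\de\nu=1$, equality holds $\nu$-almost everywhere. By the proof of Lemma~\ref{lem:agent}, these maximizers give the agent's optimal strategies.

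Thus $T$ is finite, hence smooth, and it attains its maximum at $\nu$-almost every $y$. At such points,
\[
 \nabla T=\E[\theta\mid y]-y=0,\qquad\nabla^2T=\Cov(\theta\mid y)-I\preceq0 .
\]
So the principal's loss is at most $\frac12(d+|b|^2)$.

\paragraph{Part 2} The function $g$ is a probability density, and $\int Z\le1$. By Lemma~\ref{lem:rep} and Jensen's inequality,
\[
 L(w)-L^\circ\ge\int g\log\frac fZ\ge\int g\log\frac fg=-\KL(g\,\|\,f).
\]

\paragraph{Part 3} Complete the square in \eqref{eq:loss}, using $\E s=0$:
\[
 L(w)=\tfrac d2-\tfrac18J+\tfrac12\E\bigl|\nabla\e-b-\tfrac12s\bigr|^2+\E T\ge\tfrac d2-\tfrac18J .
\]
Undoing the normalization gives the three stated bounds. \qed

\subsection{Proof of Theorem~\ref{thm:ally}}

\paragraph{Part 1} We have $\sigma^2\ge4$, so $\Omega\le1/3$. Let $b_0=\sqrt{4/3}$. By part 2 of Theorem~\ref{thm:main}, $\Lambda(b)=\frac12(1+b^2)$ for $|b|\le b_0$. It remains to treat $|b|>b_0$.

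Admissibility does not depend on the bias. For an admissible $w$, let $\beta=\E\e'$ and $V=\Var(\e')$. By \eqref{eq:tweedie}, $\E[y-\theta]=-\beta$. So the principal's loss at bias $b$ is
\[
 \tfrac12(b-\beta)^2+L_*,\qquad\text{where }L_*=\tfrac12\Var(y-\theta)+\E T .
\]
At the biases $\pm b_0$, this loss is at least $\frac12(1+b_0^2)$. Hence
\[
 L_*\ge\tfrac12+|\beta|\bigl(b_0-\tfrac12|\beta|\bigr).
\]
Fix $|b|>b_0$. If $|\beta|\le\frac12$, the loss is at least $\frac12+\frac12(b_0-\frac12)^2$. If $\frac12\le|\beta|\le2$, it is at least $\frac12+\frac12(b_0-1)$. It now suffices to show that the infimum of $L_*$ over admissible measures with $|\beta|>2$ exceeds $\frac12$.

Suppose instead that $|\beta|>2$ and $L_*\le\frac12+o(1)$ along some sequence. By \eqref{eq:second} and the Cauchy--Schwarz inequality,
\[
 2L_*-1=V+\frac{\E[\theta\e']}{\sigma^2}+2\E T\ge V-\frac{\sqrt V}{\sigma}+2\E T .
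\]
Therefore
\begin{equation}\label{eq:small}
 \sqrt V\le\frac1\sigma+o(1),\qquad V+\E T\le\frac1{\sigma^2}+o(1),\qquad\Var(y-\theta)\le1+o(1).
\end{equation}

The derivative of $\pi_y$ integrates to zero, so $\E[\theta-y\mid y]=\E[\e'\mid y]$. A distribution with mean $y+c$ has divergence at least $c^2/2$ from $N(y,1)$. Hence $K(y)\ge\frac12\E[\e'\mid y]^2$, and so $\bar\delta\le V/2$.

Write $\e=\E\e+\beta\theta+\xi$, so that $\E\xi'=0$ and $\E[\xi'^2]=V$. Then $\E[\theta-\xi'\mid y]=y+\beta$. By the definitions of $K$ and $\delta$,
\begin{equation}\label{eq:slope}
 T(y)-\delta(y)=\E\bigl[\e-\tfrac12\e'^2\mid y\bigr]=\text{constant}+\beta y+\E\bigl[\xi-\tfrac12\xi'^2\mid y\bigr].
\end{equation}
The function $\xi$ is orthogonal to $1$ and to $\theta$, since $\E[\theta\xi]=\sigma^2\E\xi'=0$. Its Hermite expansion then gives $\E\xi^2\le\sigma^2V/2$.

Let $\mu$ be a median of $y$. Let $h(y)$ be the sign of $y-\mu$, with $h(\mu)\in[-1,1]$ chosen so that $\E h=0$. Multiply \eqref{eq:slope} by $h$ and take expectations. By \eqref{eq:small},
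\[
 |\beta|\,\E|y-\mu|\le\E T+\bar\delta+\sigma\sqrt{V/2}+\tfrac12V\le\frac1{\sqrt2}+\frac1{\sigma^2}+o(1).
\]
On the other hand,
\[
 \E|y-\mu|\ge\E|\theta-\beta-\mu|-\E|y-\theta+\beta|\ge\sigma\sqrt{2/\pi}-1-o(1).
\]
Since $\sigma\ge2$, we conclude that $|\beta|\le0.96/0.59+o(1)$. This contradicts $|\beta|>2$.

\paragraph{Part 2} Apply Lemma~\ref{lem:agent} with the state $(1+\gamma)\theta$ and zero bias. Under full discretion, the decision $a$ has mean zero and variance $(1+\gamma)^2\sigma^2-1$, and $(1+\gamma)\theta$ given $a$ is $N(a,1)$. Hence
\[
 \E(a-\theta)^2=\frac{1+\gamma^2\bigl((1+\gamma)^2\sigma^2-1\bigr)}{(1+\gamma)^2}=\gamma^2\sigma^2+\frac{1-\gamma}{1+\gamma}.
\]
For $\gamma>0$, this is below $1=2\Lambda(0)$ if and only if $\gamma(1+\gamma)<2/\sigma^2$. \qed

\newpage
\begin{thebibliography}{99}

\bibitem[Alonso and Matouschek(2008)]{AlonsoMatouschek}
Alonso, R. and N. Matouschek (2008): ``Optimal Delegation,'' \emph{Review of Economic Studies}, 75, 259--293.

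\bibitem[Amador and Bagwell(2013)]{AmadorBagwell}
Amador, M. and K. Bagwell (2013): ``The Theory of Optimal Delegation with an Application to Tariff Caps,'' \emph{Econometrica}, 81, 1541--1599.

\bibitem[Ball and Gao(2024)]{BallGao}
Ball, I. and X. Gao (2024): ``Benefiting from Bias: Delegating to Encourage Information Acquisition,'' \emph{Journal of Economic Theory}, 217, 105816.

\bibitem[Bobkov(1999)]{Bobkov}
Bobkov, S. G. (1999): ``Isoperimetric and Analytic Inequalities for Log-Concave Probability Measures,'' \emph{Annals of Probability}, 27, 1903--1921.

\bibitem[Caplin et~al.(2019)]{CDL}
Caplin, A., M. Dean, and J. Leahy (2019): ``Rational Inattention, Optimal Consideration Sets, and Stochastic Choice,'' \emph{Review of Economic Studies}, 86, 1061--1094.

\bibitem[Che and Kartik(2009)]{CheKartik}
Che, Y.-K. and N. Kartik (2009): ``Opinions as Incentives,'' \emph{Journal of Political Economy}, 117, 815--860.

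\bibitem[Csisz\'ar(1974)]{Csiszar}
Csisz\'ar, I. (1974): ``On an Extremum Problem of Information Theory,'' \emph{Studia Scientiarum Mathematicarum Hungarica}, 9, 57--71.

\bibitem[Engh(2026)]{Engh}
Engh, C. (2026): ``On Rational Inattention with Arbitrary Choice Sets,'' arXiv:2603.15548.

\bibitem[Fathi et~al.(2016)]{FIL}
Fathi, M., E. Indrei, and M. Ledoux (2016): ``Quantitative Logarithmic Sobolev Inequalities and Stability Estimates,'' \emph{Discrete and Continuous Dynamical Systems}, 36, 6835--6853. Results numbered as in arXiv:1410.6922.

\bibitem[Frankel(2016)]{Frankel}
Frankel, A. (2016): ``Delegating Multiple Decisions,'' \emph{American Economic Journal: Microeconomics}, 8(4), 16--53.

\bibitem[Gross(1975)]{Gross}
Gross, L. (1975): ``Logarithmic Sobolev Inequalities,'' \emph{American Journal of Mathematics}, 97, 1061--1083.

\bibitem[Holmstr\"om(1977)]{Holmstrom}
Holmstr\"om, B. (1977): ``On Incentives and Control in Organizations,'' Ph.D. thesis, Stanford University.

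\bibitem[Ilinov et~al.(2022)]{Ilinov}
Ilinov, P., A. Matveenko, M. Senkov, and E. Starkov (2022): ``Optimally Biased Expertise,'' arXiv:2209.13689.

\bibitem[Jung et~al.(2019)]{Jung}
Jung, J., J. H. Kim, F. Mat\v{e}jka, and C. A. Sims (2019): ``Discrete Actions in Information-Constrained Decision Problems,'' \emph{Review of Economic Studies}, 86, 2643--2667.

\bibitem[Kannan et~al.(1995)]{KLS}
Kannan, R., L. Lov\'asz, and M. Simonovits (1995): ``Isoperimetric Problems for Convex Bodies and a Localization Lemma,'' \emph{Discrete and Computational Geometry}, 13, 541--559.

\bibitem[Kleiner(2026)]{Kleiner}
Kleiner, A. (2026): ``Optimal Delegation in a Multidimensional World,'' arXiv:2208.11835, version of September 2026.

\bibitem[Kov\'a\v{c} and Mylovanov(2009)]{KovacMylovanov}
Kov\'a\v{c}, E. and T. Mylovanov (2009): ``Stochastic Mechanisms in Settings without Monetary Transfers: The Regular Case,'' \emph{Journal of Economic Theory}, 144, 1373--1395.

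\bibitem[Kr\"ahmer and Kov\'a\v{c}(2016)]{KrahmerKovac}
Kr\"ahmer, D. and E. Kov\'a\v{c} (2016): ``Optimal Sequential Delegation,'' \emph{Journal of Economic Theory}, 163, 849--888.

\bibitem[Lindbeck and Weibull(2020)]{LindbeckWeibull}
Lindbeck, A. and J. Weibull (2020): ``Delegation of Investment Decisions, and Optimal Remuneration of Agents,'' \emph{European Economic Review}, 129, 103559.

\bibitem[Lipnowski et~al.(2020)]{LMW}
Lipnowski, E., L. Mathevet, and D. Wei (2020): ``Attention Management,'' \emph{American Economic Review: Insights}, 2, 17--32.

\bibitem[Mat\v{e}jka and McKay(2015)]{MatejkaMcKay}
Mat\v{e}jka, F. and A. McKay (2015): ``Rational Inattention to Discrete Choices: A New Foundation for the Multinomial Logit Model,'' \emph{American Economic Review}, 105, 272--298.

\bibitem[Rose(1994)]{Rose}
Rose, K. (1994): ``A Mapping Approach to Rate-Distortion Computation and Analysis,'' \emph{IEEE Transactions on Information Theory}, 40, 1939--1952.

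\bibitem[Sims(2003)]{Sims}
Sims, C. A. (2003): ``Implications of Rational Inattention,'' \emph{Journal of Monetary Economics}, 50, 665--690.

\bibitem[Szalay(2005)]{Szalay}
Szalay, D. (2005): ``The Economics of Clear Advice and Extreme Options,'' \emph{Review of Economic Studies}, 72, 1173--1198.

\end{thebibliography}

\end{document}
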